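# Counting proofs for topological descriptors on graph products

Claude

*Autonomous unpublished manuscript*

## Abstract

The Euler characteristic (EC) and persistent homology (PH) summarize how a graph changes along a filtration. Ji, Souza and Garg determined which colored graphs EC can distinguish, and gave algorithms for the PH of a box product. In this work, we reprove these theorems by direct counting. The characterization of EC is read off from the first entries of the diagrams of two-valued color functions. The algorithms follow from the multiplicativity of one count of connected components, with no induction over the filtration, Künneth theorem or interval decomposition. For simplicial complexes, one inversion formula replaces the original nested inductions. We also show that the original simplicial statement is false as written, and repair it.

## 1 Introduction

Message-passing graph neural networks cannot separate all non-isomorphic graphs [2], and topological descriptors based on PH and EC are a common way to supply further information [3, 4]. This raises the question of what the descriptors themselves can see. Immonen, Souza and Garg [5] answered it for PH under color-based filtrations.

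Ji, Souza and Garg [1, Theorem 2] answered it for EC: the diagrams record exactly the numbers of vertices and edges of each color type, and their cheaper "max" versions already do so. We regard this as their main theorem. Their other principal results are two algorithms for the PH of product filtrations [1, Theorems 4 and 5]. We prove all three at full strength.

The original proof for EC establishes one three-way equivalence for edge filtrations and another for vertex filtrations, and then combines them. We instead read both filtrations at the same instant, using a function with two values. The resulting subgraphs have the same edges, so one pair of numbers gives both a vertex count and an edge count. The final subtraction is the one used in [1], and the saving on graphs lies in removing the two intermediate characterizations. The saving is larger on simplicial complexes, where comparing consecutive levels eliminates an $f$-vector lemma and three inductions. Inclusion–exclusion over color-selected subcomplexes is a standard tool for balanced complexes [6].

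For products, the proof in [1] inducts over the filtration, splits each step into two, and then corrects the pairs that the splitting has misclassified. The shortest alternative we know uses the persistent Künneth formula of Gakhar and Perea [7, Theorem 1.1], by which the bars of a product filtration are intersections of bars of the factors; see also [8, 9]. The formula for the non-trivial pairs in our Theorem 3 is therefore due to them. Their proof uses the topological Künneth theorem and the interval decomposition of persistence modules. Ours multiplies two counts of components. It also yields the trivial pairs, which the algorithms must output.

Table 1 lists the results. All proofs are in the Appendix, and none relies on a result of [1] or [7].

**Table 1: Overview of the results.**

| Result | Here | In [1] | Argument |
|---|---|---|---|
| Characterization of (max) EC on graphs | Theorem 1 | Theorems 1, 2 | First entries of two lists |
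| Extension to simplicial complexes | Theorem 2 | Theorem 3; Theorem 8, corrected | One inversion formula |
| $0$-dimensional PH of product filtrations | Theorems 3–5 | Theorems 4, 5 | One multiplicative count |

## 2 Preliminaries

Graphs are finite and simple, and carry a coloring $c:V\to X$ by a common finite set $X$. A **filtration** assigns a real entry time to every vertex and edge, with no edge entering before its endpoints. We write $G_t$ for the subgraph present at time $t$.

**Definition 1 (Color-Based Filtrations).** In the **vertex filtration** of $f_v:X\to\mathbb R$, a vertex $u$ enters at $f_v(c(u))$ and an edge enters with its later endpoint. In the **edge filtration** of a symmetric $f_e:X\times X\to\mathbb R_{>0}$, all vertices enter at $0$ and an edge $uw$ enters at $f_e(c(u),c(w))$.

### 2.1 Persistent Homology

The birth time $b(v)$ of a vertex is its entry time, when it becomes the representative of a new component. When two components merge, the representative born later dies, with ties broken arbitrarily. This **elder rule** defines death times $d(v)\in[b(v),\infty]$. The **$0$-dimensional diagram** is the multiset of all pairs $(b(v),d(v))$, including the **trivial** pairs with $b(v)=d(v)$.

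For real $s\le t$, let $r_G(s,t)$ be the number of components of $G_t$ that meet $G_s$. This is Frosini's size function [10]. The next lemma is the degree-zero case of the classical correspondence between diagrams and ranks [11], and we include its proof.

**Lemma 1.** *Let $d':V\to\mathbb R\cup\{\infty\}$ satisfy $d'\ge b$. The pairs $(b(v),d'(v))$ form the $0$-dimensional diagram if and only if*

$$\#\{v:\ b(v)\le s,\ d'(v)>t\}=r_G(s,t)\qquad\text{for all real } s\le t. \tag{1}$$

### 2.2 Euler Characteristic

Write $\chi(G)=\#V(G)-\#E(G)$.

**Definition 2 ([1]).** The **EC diagram** of $G$ for $(f_v,f_e)$ consists of two lists. The vertex list gives $\chi(G_t)$ in the vertex filtration as $t$ increases through the values of $f_v$. The edge list does the same in the edge filtration, for the values of $f_e$. The **max EC diagram** for $f:X\to\mathbb R_{>0}$ is the case $f_v=f$ and $f_e(x,y)=\max(f(x),f(y))$.

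## 3 The Expressive Power of EC

**Notation:** $V_G(x)$ is the set of vertices of color $x$, and $E_G(x,y)$ is the set of edges whose ends have colors $x$ and $y$. For $A\subseteq X$, the function $p_A$ equals $1$ on $A$ and $2$ on $X\setminus A$.

> **Theorem 1 (Characterization of (max) EC Diagrams, [1, Theorem 2]).** For graphs $G$ and $H$ with $n$ vertices each, the following are equivalent:
>
> 1. Their EC diagrams agree for every $(f_v,f_e)$.
> 2. Their max EC diagrams agree for every $f$.
> 3. $\#V_G(x)=\#V_H(x)$ and $\#E_G(x,y)=\#E_H(x,y)$ for all $x,y\in X$.

The equivalence of the first two items is [1, Theorem 1]. Equality of the numbers of vertices is a standing assumption in [1, Section 3]. Remark 1 shows that it can be dropped when $\#X\ge2$.

The same idea applies in every dimension. Appendix B gives the definitions, and explains why those of [1] need an adjustment.

> **Theorem 2.** For finite colored simplicial complexes $K$ and $M$, the following are equivalent:
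>
> 1. Their EC curves agree for every type-based filtration.
> 2. Their EC curves agree for every max filtration.
> 3. For all $j\ge 0$ and $A\subseteq X$, they have equally many $j$-simplices with color set $A$.

## 4 Product Filtrations

**Definition 3.** The **box product** $G\Box H$ has vertex set $V(G)\times V(H)$. Two vertices are adjacent when they agree in one coordinate and are adjacent in the other. Filtrations of $G$ and $H$ induce the **product filtration** $(G\Box H)_t=G_t\Box H_t$.

### 4.1 Characterization of the Persistence Pairs

> **Theorem 3.** For arbitrary filtrations of $G$ and $H$, the $0$-dimensional diagram of the product filtration consists of one pair for each vertex $(v,w)$, namely
>
> $$b(v,w)=\max\{b(v),b(w)\},\qquad d(v,w)=\max\bigl\{b(v,w),\ \min\{d(v),d(w)\}\bigr\}. \tag{2}$$

**Example 1.** Let $G=H$ be the path colored blue, red, red, blue, with $f_v(\text{blue})=1$ and $f_v(\text{red})=2$. Its pairs are $(1,\infty),(1,2),(2,2),(2,2)$. Formula (2) gives one copy of $(1,\infty)$, three of $(1,2)$ and twelve of $(2,2)$, in agreement with [1, Example 1].

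### 4.2 Computational Methods

We restate the algorithms of [1] in our notation. Each first computes the diagrams of the two factors. It then visits the **steps**, which are the filtration values of the factors in increasing order, followed by $+\infty$. For a step $t$, let $t^-$ be the preceding step, or $-\infty$ if there is none. The vertices of $G$ that are alive, born non-trivially, and dying non-trivially at $t$ form the sets

$$L_G=\{v: b(v)\le t<d(v)\},\quad B_G=\{v: b(v)=t<d(v)\},\quad D_G=\{v: b(v)<t=d(v)\}.$$

Let $L_G^-$ be the set alive at $t^-$, use the same notation for $H$, and put

$$N_1=(B_G\times L_H^-)\cup(L_G\times B_H),\qquad N_2=(L_G^-\times B_H)\cup(B_G\times L_H).$$

**Vertex-level algorithm** ([1, Algorithms 1 and 3]). Give each $(v,w)$ the birth time $\max\{b(v),b(w)\}$. At each step $t$, assign death time $t$ to every still unassigned $(v,w)$ that

- (a) was born before $t$ and has $v\in D_G$ or $w\in D_H$, or
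- (b) is born at $t$ and lies outside $N$.

Here $N=N_1\setminus(B_G\times D_H)$ in the first version, and $N=N_1\cap N_2$ in the symmetric version.

**Edge-level algorithm** ([1, Algorithm 2]). Let $\alpha_G(t)=\#\{v:d(v)>t\}$ count survivors, and let $\delta_G(t)=\alpha_G(t^-)-\alpha_G(t)$ count deaths. At each step $t$, output $(0,t)$ with multiplicity $\alpha_H(t^-)\delta_G(t)+\alpha_G(t)\delta_H(t)$.

Write $n_G=\#V(G)$ and $m_G=\#E(G)$, and set $R=n_G+n_H+m_G\log m_G+m_H\log m_H$.

> **Theorem 4 ([1, Theorem 4]).** For two vertex filtrations, both versions of the vertex-level algorithm return the $0$-dimensional diagram of the product. With a bounded number of colors, they take time $O(n_Gn_H+R)$.

Evaluating (2) directly achieves the same bound for any number of colors.

> **Theorem 5 ([1, Theorem 5]).** For two edge filtrations, the edge-level algorithm returns the $0$-dimensional diagram of the product in time $O(n_G\log n_G+n_H\log n_H+R)$.

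In Theorem 5, pairs are stored with their multiplicities. The bound in [1] also needs this convention, because the expanded list has $n_Gn_H$ entries.

**Limitation.** The proof of Theorem 3 is specific to connected components. It does not recover the higher-degree Künneth formulas of [7–9].

## 5 Conclusion

Two counts account for the theorems of [1] on graphs. EC counts the vertices and edges supported on a set of colors. PH in degree zero counts the components that meet an earlier subgraph, and this number is multiplicative under box products. The first count extends to simplicial complexes when entry times depend only on dimension and color set.

## References

[1] M. Ji, A. H. Souza and V. Garg. On topological descriptors for graph products. *NeurIPS*, 2025. arXiv:2511.08846.

[2] K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

[3] M. Horn, E. De Brouwer, M. Moor, Y. Moreau, B. Rieck and K. Borgwardt. Topological graph neural networks. *ICLR*, 2022.

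[4] E. Röell and B. Rieck. Differentiable Euler characteristic transforms for shape classification. *ICLR*, 2024.

[5] J. Immonen, A. Souza and V. Garg. Going beyond persistent homology using persistent homology. *NeurIPS*, 2023.

[6] R. P. Stanley. Balanced Cohen–Macaulay complexes. *Trans. Amer. Math. Soc.* 249:139–157, 1979.

[7] H. Gakhar and J. A. Perea. Künneth formulae in persistent homology. arXiv:1910.05656, 2019.

[8] P. Bubenik and N. Milićević. Homological algebra for persistence modules. *Found. Comput. Math.* 21, 2021.

[9] N. Milićević. A continuum of Künneth theorems for persistence modules. arXiv:2604.20004, 2026.

[10] P. Frosini. A distance for similarity classes of submanifolds of a Euclidean space. *Bull. Austral. Math. Soc.* 42, 1990.

[11] D. Cohen-Steiner, H. Edelsbrunner and J. Harer. Stability of persistence diagrams. *Discrete Comput. Geom.* 37:103–120, 2007.

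## A Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 1.** Under the elder rule, each component of $G_t$ has exactly one vertex with $d(v)>t$, and no vertex of that component is born earlier. The component therefore meets $G_s$ exactly when this vertex has $b(v)\le s$. So the diagram satisfies (1).

Conversely, suppose $d'$ satisfies (1), and fix a birth time $a$. Subtract (1) with $s$ just below $a$ from (1) with $s=a$. This shows that, among the vertices born at $a$, as many have $d'>t$ as have $d>t$, for every $t\ge a$. The same holds for $t<a$, since $d,d'\ge a$ on these vertices. Hence $d$ and $d'$ take the same multiset of values on them. ∎

### A.2 Proofs for Section 3

**Proof of Theorem 1.** Item 2 is a special case of item 1. Item 3 implies item 1 because the entry time of a vertex or edge depends only on its colors.

To see that item 2 implies item 3, we recover the counts from the max EC diagrams. For nonempty $A\subseteq X$, let $\nu(A)$ and $\varepsilon(A)$ be the numbers of vertices and edges all of whose colors lie in $A$. Take $f=p_A$. At time $1$, the vertex filtration contains exactly these vertices and edges, while the edge filtration contains the same edges and all $n$ vertices. So the two lists begin with

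$$\nu(A)-\varepsilon(A)\qquad\text{and}\qquad n-\varepsilon(A). \tag{3}$$

These entries determine $\varepsilon(A)$ and $\nu(A)$, and thus determine

$$\#V_G(x)=\nu(\{x\}),\qquad \#E_G(x,x)=\varepsilon(\{x\}),$$

$$\#E_G(x,y)=\varepsilon(\{x,y\})-\varepsilon(\{x\})-\varepsilon(\{y\})\qquad(x\ne y).\qquad ∎$$

**Remark 1.** The two entries in (3) differ by $n-\nu(A)$. If $\#X\ge2$, adding these differences for $A=\{x\}$ and $A=X\setminus\{x\}$ gives $n$. The diagrams then determine the number of vertices as well.

### A.3 Proofs for Section 4

**Proof of Theorem 3.** The vertex $(v,w)$ enters the product at $b(v,w)$, and $d(v,w)\ge b(v,w)$. By Lemma 1, applied to the factors and to the product, it suffices to show that both sides of (1) are multiplicative. Fix $s\le t$.

A path in a box product projects to a walk in each factor, and paths in the two factors can be followed one after the other. So the components of $G_t\Box H_t$ are the graphs $C\Box C'$, for components $C$ of $G_t$ and $C'$ of $H_t$. Such a component meets $G_s\Box H_s$ exactly when $C$ meets $G_s$ and $C'$ meets $H_s$. Hence

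$$r_{G\Box H}(s,t)=r_G(s,t)\,r_H(s,t).$$

For the left side of (1), formula (2) and $s\le t$ give

$$b(v,w)\le s\ \text{ and }\ d(v,w)>t\quad\Longleftrightarrow\quad b(v),b(w)\le s\ \text{ and }\ d(v),d(w)>t.$$

Thus the set counted for the product is the Cartesian product of the sets counted for the factors. ∎

**Proof of Theorem 4.** *Output.* Fix a step $t$, and let $P$ be the set of elements of $L_G\times L_H$ born at $t$. That is,

$$P=\bigl(B_G\times(L_H\setminus B_H)\bigr)\cup(L_G\times B_H).$$

All births and deaths occur at steps, so $L_H^-=(L_H\setminus B_H)\sqcup D_H$. Substituting this into $N_1$, and arguing symmetrically for $N_2$, gives

$$N_1=P\sqcup(B_G\times D_H),\qquad N_2=P\sqcup(D_G\times B_H).$$

Since $B_G\cap D_G=\varnothing$, both versions of the algorithm have $N=P$.

Now let $(v,w)$ be born at $t$, and put $\mu=\min\{d(v),d(w)\}$. Neither rule applies to $(v,w)$ before step $t$. If $\mu\le t$, then $(v,w)\notin P$, and rule (b) assigns death time $t$. If $\mu>t$, then $(v,w)\in P$, and both $v$ and $w$ have non-trivial pairs. So rule (b) never applies, and rule (a) first applies at step $\mu$. In both cases the output agrees with (2).

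*Runtime.* Sorting the edges and running union–find gives the factor diagrams in time $O(R)$. With the sets for each factor stored as Boolean arrays, a step costs $O(n_Gn_H+n_G+n_H)$. A bounded number of colors gives a bounded number of steps. ∎

**Proof of Theorem 5.** *Output.* All births are at $0$, so (2) reads $d(v,w)=\min\{d(v),d(w)\}$. Exactly $\alpha_G(t)\alpha_H(t)$ vertices of the product therefore survive past $t$. The multiplicity of $(0,t)$ is then

$$\alpha_G(t^-)\alpha_H(t^-)-\alpha_G(t)\alpha_H(t)=\alpha_H(t^-)\delta_G(t)+\alpha_G(t)\delta_H(t).$$

*Runtime.* Compute the factor diagrams and the ordered steps in time $O(R)$, sort the two lists of death times, and scan them once. ∎

## B EC on Simplicial Complexes

Fix an upper bound $q$ on the dimensions of the complexes being compared. For a simplex $\sigma$, let $c(\sigma)$ be the set of colors of its vertices.

**Notation:** $S_K^j(A)$ is the number of $j$-simplices $\sigma$ of $K$ with $c(\sigma)=A$.

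**Definition 4.** A **type-based filtration** is a rule that assigns each simplex an entry time depending only on $(\dim\sigma,c(\sigma))$, with no simplex entering before its faces. For $f:X\to\mathbb R_{>0}$ and $0\le i\le q$, the **$i$-th max filtration** is the type-based filtration in which $\sigma$ enters at $0$ if $\dim\sigma<i$, and at $\max_{x\in c(\sigma)}f(x)$ otherwise. The **EC curve** is the function $t\mapsto\chi(K_t)=\sum_{\sigma\in K_t}(-1)^{\dim\sigma}$.

These max filtrations are those of [1, Appendix D]. The curve includes the value at time $0$, which the proof of [1, Lemma 1] also uses.

**Proof of Theorem 2.** The definitions give $3\Rightarrow1\Rightarrow2$. For $2\Rightarrow3$, let $J_i(A)=\chi(K_1)-\chi(K_0)$ in the $i$-th max filtration of $p_A$, and set $J_{q+1}=0$. Then

$$J_i(A)=\sum_{\dim\sigma\ge i,\ c(\sigma)\subseteq A}(-1)^{\dim\sigma},$$

so $(-1)^i\bigl(J_i(A)-J_{i+1}(A)\bigr)$ counts the $i$-simplices with $c(\sigma)\subseteq A$. It follows that, for every $T\subseteq X$,

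$$S_K^i(T)=\sum_{A\subseteq T}(-1)^{i+\#(T\setminus A)}\bigl(J_i(A)-J_{i+1}(A)\bigr).$$

Indeed, an $i$-simplex $\sigma$ contributes $\sum_{c(\sigma)\subseteq A\subseteq T}(-1)^{\#(T\setminus A)}$ to the right side, which is $1$ if $c(\sigma)=T$ and $0$ otherwise. The max EC curves thus determine all the counts. ∎

The general filtrations in [1, Definition 8] start from a function $f_i$ on color sets of size at most $i+1$, positive when $i>0$. Simplices of dimension below $i$ enter at $0$, an $i$-simplex $\sigma$ enters at $f_i(c(\sigma))$, and a larger simplex enters with its last $i$-face. This last time can depend on the multiplicities of the colors, so the filtration need not be type-based. As a result, [1, Theorems 8 and 9] fail with that definition.

**Example 2.** Take two disjoint $3$-cycles, colored (red, red, blue) and (red, blue, blue). Form $K$ by filling in the first triangle only, and $M$ by filling in the second only. Then $S_K^j(A)=S_M^j(A)$ for all $j$ and $A$, so all max EC curves agree. Now set

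$$f_1(\text{red},\text{red})=2,\qquad f_1(\text{red},\text{blue})=f_1(\text{blue},\text{blue})=1.$$

At time $1$, each complex has six vertices and five edges. The triangle of $M$ is present, but the triangle of $K$ still lacks its red–red edge. Hence $\chi(K_1)=1$ and $\chi(M_1)=2$.

**Remark 2.** To repair the definition, let a simplex of dimension greater than $i$ enter at

$$\max\{f_i(A):\ \varnothing\ne A\subseteq c(\sigma),\ \#A\le i+1\}.$$

This time is at least that of every face, and it depends only on $c(\sigma)$. The modified filtrations are therefore type-based. The modification changes nothing on graphs or for max filtrations. By Theorem 2, the resulting extension of EC has the same expressive power as max EC, which is the assertion of [1, Theorem 3].
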